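# DIFFERENCE-OF-CONVEX LEARNING: APPROXIMATE GLOBAL OPTIMALITY AND THE NUMBER OF CONVEX PIECES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many convex programs must be solved to minimize a nonnegative convex loss plus the $\ell_{1-2}$ sparsity function $\|w\|_1-\|w\|_2$ within a factor $1+\varepsilon$ of the global minimum. Exact minimization is known to be NP-hard. For each fixed $\varepsilon>0$, and for losses on $\mathbb R^m$ with condition number at most $\kappa\le\infty$, we prove that the answer is $\Theta(\min(m,\kappa)^{k(\varepsilon)})$, where $k(\varepsilon)$ is an explicit integer asymptotic to $1/(16\varepsilon^2)$. The lower bound is unconditional and covers adaptive and randomized methods. The same exponent gives the least number of convex pieces needed to approximate the sparsity function itself. It follows that $\ell_{1-2}$ least squares has a polynomial-time approximation scheme, with no assumption on the design matrix. We show that the order $\varepsilon^{-2}$ of its exponent is optimal under Gap-ETH. The analysis applies to the $\ell_1$-norm minus any symmetric norm of sublinear growth. In contrast, the common separable surrogate functions require exponentially many pieces at every accuracy.

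**Key words.** statistical learning, difference-of-convex programs, sparsity, approximation schemes, oracle complexity

**AMS subject classifications.** 90C26, 90C60, 68W25

## 1. Introduction.

Nonconvex sparsity functions are used in statistical learning and compressed sensing to overcome shortcomings of the $\ell_1$-norm. A prominent one is
$$P_{\ell_{1-2}}(w)\triangleq\|w\|_1-\|w\|_2,$$
which performs well with coherent sensing matrices [7, 22]. The resulting problems are usually solved by difference-of-convex (dc) or proximal methods [12, 19, 22], whose general guarantees concern stationarity. Recent work [9] establishes convergence to an approximation of a sparse signal under the restricted isometry property. Without such assumptions, Ouyang and Yates [18] showed that global minimization is NP-hard, in both the least-squares and the linearly constrained form.

The present paper is motivated by two observations of Ahn, Pang, and Xin [1, section 5.1]. First, for a strongly convex loss and a sufficiently large penalty weight, a directional stationary solution of the $\ell_{1-2}$ problem is either sparse or globally optimal. In the sparse case nothing is asserted about its objective value. Second, every finite subset $V$ of the Euclidean unit ball defines a piecewise linear majorant of $P_{\ell_{1-2}}$,
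$$P_V(w)\triangleq\|w\|_1-\max_{v\in V}v^Tw. \tag{1}$$
A convex loss plus $P_V$ can be minimized globally by solving $|V|$ convex programs. This suggests our question. *How large must $V$ be for $P_V\le(1+\varepsilon)P_{\ell_{1-2}}$ to hold on $\mathbb R^m$, and can any method reach the same accuracy with fewer convex programs?*

One might expect an exponential answer, since approximating $\|w\|_2$ within a constant factor takes exponentially many linear functions. The answer is polynomial, and its degree is exactly
$$k(\varepsilon)=\Big\lceil\Big(\max_{n\in\{1,2,\ldots\}}\big[(1+\varepsilon)\sqrt n-\varepsilon n\big]\Big)^2\Big\rceil. \tag{2}$$
Thus the best factors attainable with $O(m)$, $O(m^2)$, and $O(m^3)$ convex programs are about $1.707$, $1.297$, and $1.212$. Adaptivity, randomization, and general convex pieces do not lower the degree. Under the smoothness and strong convexity assumptions of [1], the dimension can be replaced by the condition number of the loss, with the same exponent and for every penalty weight.

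The closest work on the complexity of this problem is [18]. It treats exact minimization, and we know of no earlier approximation scheme or approximation lower bound for the $\ell_{1-2}$ problem. For separable concave penalties, Chen et al. [5] proved that even coarse approximation is strongly NP-hard. Our results therefore separate $\ell_{1-2}$ from that family.

Enumerating a sparse net and solving one convex program for each of its points is an established technique, rooted in Maurey's lemma; see Barman [2]. Related schemes for the simplex and for $\ell_1$-balls appear in [3, 15], and norm maximization in fixed dimension is studied in [10]. The errors in [2, 3, 15] are additive, or relative to the range of the objective on a bounded set. Here the domain may be unbounded, the error is relative to a function that vanishes on the coordinate axes, and the exponent is determined exactly.

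Section 2 states the main result for a general class of penalties, and sections 3 and 4 prove it. Sections 5 and 6 treat the exact and surrogate sparsity functions of [1].

## 2. The dc program and its convex pieces.

We consider
$$\underset{w\in\mathcal W}{\text{minimize}}\ \ Z(w)\triangleq\ell(w)+\gamma P(w),\qquad P(w)\triangleq\|w\|_1-h(w), \tag{3}$$
where $\gamma>0$, the set $\mathcal W\subseteq\mathbb R^m$ is closed and convex, and $\ell$ is convex and nonnegative. We regard vectors as finitely supported sequences, and write $\mathbf 1_n$ for the vector of $n$ ones and $e_i$ for the coordinate vectors. We assume the following.

**(H)** The function $h$ is a norm on finitely supported sequences that is invariant under permutations and sign changes. The numbers $\tau_n\triangleq h(\mathbf 1_n)/n$ satisfy $\tau_1\le1$ and $\tau_n\to0$.

Let $h^*$ be the dual norm and $\mathcal B$ its unit ball in $\mathbb R^m$, so that $h(w)=\max_{v\in\mathcal B}v^Tw$. Then $P_V\ge P\ge0$ for every nonempty finite $V\subset\mathcal B$.

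Both $h$ and $h^*$ are nondecreasing in the absolute value of each component. So is $P$, because $h(w')\le h(w)+\|w'-w\|_1$. Testing $v$ against signed copies of $\mathbf 1_n$ shows that
$$\text{the $n$th largest absolute entry of any } v\in\mathcal B \text{ is at most } \tau_n. \tag{4}$$

### 2.1. Two measures of complexity.

Let $N(m,\varepsilon)$ be the least number of closed proper convex functions $p_j:\mathbb R^m\to\mathbb R\cup\{\infty\}$ such that
$$P\le\min_jp_j\le(1+\varepsilon)P\quad\text{on }\mathbb R^m.$$

For $\kappa\in[1,\infty]$, let $\mathcal L(m,\kappa)$ consist of the nonnegative functions on $\mathbb R^m$ that are $\mu$-strongly convex and have an $L$-Lipschitz gradient, for some $\mu,L>0$ with $L/\mu\le\kappa$.

A method learns about $\ell$ through *calls*. In a call it chooses any closed proper convex function $p$, and it receives the minimizer $w$ of $\ell+p$ together with $\ell(w)$ and $\nabla\ell(w)$. A step of the dc algorithm is one call. So is a gradient evaluation, for which $p$ is the indicator function of a point.

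Let $Q(m,\kappa,\varepsilon)$ be the least worst-case number of calls made by an adaptive randomized method that, for $\mathcal W=\mathbb R^m$, every $\gamma>0$, and every $\ell\in\mathcal L(m,\kappa)$, returns with probability at least $2/3$ a point $\widehat w$ satisfying
$$Z(\widehat w)\le(1+\varepsilon)\min_{w\in\mathcal W}Z(w). \tag{5}$$
Calling each $\gamma p_j$ and keeping the best answer shows that $Q(m,\kappa,\varepsilon)\le N(m,\varepsilon)$.

### 2.2. The main result.

Let $w^{[k]}$ be obtained from $w$ by keeping $k$ entries of largest absolute value and setting the others to zero. Define
$$\varepsilon_k\triangleq\inf\big\{\varepsilon\ge0\ \big|\ h(w)-h(w^{[k]})\le\varepsilon P(w)\text{ for all finitely supported }w\big\}\in[0,\infty].$$
These thresholds are nonincreasing in $k$, and they tend to zero. To see the latter, take $w\ge0$ and $0\le v\in\mathcal B$ with $v^Tw=h(w)$. Let $I$ index the $k$ largest entries of $v$. By (4),
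$$h(w)-h(w^{[k]})\le\tau_{k+1}\sum_{i\notin I}w_i\qquad\text{and}\qquad P(w)\ge(1-\tau_{k+1})\sum_{i\notin I}w_i.$$
Hence $k(\varepsilon)\triangleq\min\{k\ge0\mid\varepsilon_k\le\varepsilon\}$ is finite for every $\varepsilon>0$. If $k(\varepsilon)=0$, the single convex function $\|\cdot\|_1$ suffices.

**THEOREM 2.1.** *Assume* (H). *Let $\varepsilon>0$ and $k=k(\varepsilon)\ge1$. There are positive constants $c$ and $C$, depending only on $h$ and $\varepsilon$, for which the following statements hold.*

(a) *If $\min(m,\kappa)\ge C$, then $Q(m,\kappa,\varepsilon)\ge c\min(m,\kappa)^k$. In particular, $N(m,\varepsilon)\ge cm^k$ for $m\ge C$.*

(b) *If $\varepsilon>\varepsilon_k$, then some $V\subset\mathcal B$ with $|V|\le Cm^k$ satisfies $P_V\le(1+\varepsilon)P$. Moreover, a deterministic method attains $Q(m,\kappa,\varepsilon)\le C\min(m,\kappa)^k$.*

For $\ell_{1-2}$ we also settle the boundary cases $\varepsilon=\varepsilon_k$. Table 1 lists the specializations.

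TABLE 1. *Number of convex pieces for fixed $\varepsilon>0$.*

| Penalty | $N(m,\varepsilon)$ | Source |
|---|---|---|
| $K$-sparsity | $\Theta(m^K)$ | Section 5 |
| $\ell_1-\ell_2$ | $\Theta(m^{k(\varepsilon)})$, with $k(\varepsilon)$ given by (2) | Theorem 5.1 |
| SCAD, MCP, capped $\ell_1$, transformed $\ell_1$, logarithmic | at least $2^{\Omega(m)}$ | Proposition 6.1 |

## 3. Upper bounds.

For a finite set $T\subset[0,1]$ containing zero, let
$$V(k,T)\triangleq\{v\in\mathcal B\mid\|v\|_0\le k\text{ and }|v_i|\in T\text{ for all }i\}.$$
This set has at most $(2m|T|)^k$ elements. It is closed under permutations, sign changes, and setting entries to zero. To bound $P_{V(k,T)}(w)$, we may therefore assume that $w$ is nonnegative and nonincreasing. By padding with zeros, we may also assume that $m\ge k$.

### 3.1. General convex losses.

The following multiplicative net is an approximate Pareto set in the sense of [20].

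**LEMMA 3.1.** *Let $k\ge1$, $\varepsilon_k<\infty$, and $\eta>0$. There is a finite set $T$, independent of $m$, such that $P_{V(k,T)}\le(1+\varepsilon_k+\eta)P$.*

*Proof.* Let $\mathcal B_k^+\subseteq[0,1]^k$ be the nonnegative part of the dual unit ball in $\mathbb R^k$. For $v\in\mathcal B_k^+$, put
$$U(v)\triangleq\{u\in\mathcal B_k^+\mid1-v_i\le(1+\eta)(1-u_i)\text{ for all }i\}.$$
The inequalities with $v_i=1$ hold throughout $\mathcal B_k^+$, and the others are strict at $u=v$. Thus $U(v)$ is a relative neighborhood of $v$. By compactness, finitely many of these sets cover $\mathcal B_k^+$. Let $T$ consist of zero and the entries of the corresponding vectors $v$.

Given a nonnegative nonincreasing $w$, let $x=w^{[k]}$. Choose $u\in\mathcal B_k^+$ with $u^Tx=h(x)$, and a member $U(v)$ of the cover that contains $u$. Then $\|x\|_1-v^Tx\le(1+\eta)P(x)$, so
$$h(x)-v^Tx\le\eta P(x)\le\eta P(w).$$
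Since $v^Tw=v^Tx$, we obtain
$$\|w\|_1-v^Tw=P(w)+[h(w)-h(x)]+[h(x)-v^Tx]\le(1+\varepsilon_k+\eta)P(w).\qquad∎$$

For $v\in\mathcal B$, define the convex majorant
$$F_v(w)\triangleq\ell(w)+\gamma(\|w\|_1-v^Tw)\ge Z(w).$$
Let $w^v$ minimize $F_v$ on $\mathcal W$. Such a point exists if $\ell$ is strongly convex, or if $\ell$ is quadratic and $\mathcal W$ is a nonempty polyhedron.

Suppose that $P_V\le(1+\varepsilon)P$, and let $\widehat w=w^v$ for the $v\in V$ with the least value $F_v(w^v)$. Then
$$Z(\widehat w)\le\ell(w)+(1+\varepsilon)\gamma P(w)\qquad\forall\,w\in\mathcal W, \tag{6}$$
which implies (5).

### 3.2. Losses with a bounded condition number.

We next replace full enumeration by a search tree. Selecting coordinates with large partial derivatives is the rule used in greedy sparse optimization [21]. Here we branch on all of the leading candidates.

Let $V=V(k,T)$, $\beta\triangleq\min(1,2\varepsilon)$, and $R\triangleq\lceil8k\kappa/\beta\rceil$. The root of the tree is $v=0$, and at each node $v$ we compute $w^v$. If $\|v\|_0<k$, let $J(v)$ contain the $R$ indices outside the support of $v$ with the largest values $|\partial_i\ell(w^v)|$, or all such indices if there are fewer. The children of $v$ are the vectors $v+te_i\in V$ with $i\in J(v)$ and $t\ne0$. The tree has at most $(1+2R|T|)^k$ nodes.

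**PROPOSITION 3.2.** *Let $\ell\in\mathcal L(m,\kappa)$ with $\kappa<\infty$, and let $\mathcal W$ be a product of copies of $\mathbb R$, $\mathbb R_+$, and $\mathbb R_-$. If $P_V\le(1+\varepsilon)P$, then $w^v$ satisfies* (5) *for some node $v$.*

*Proof.* Let $w^*$ be a global minimizer of (3). Choose $\bar v\in V$ with
$$F_{\bar v}(w^*)\le\ell(w^*)+(1+\varepsilon)\gamma P(w^*).$$
Among the nodes obtained from $\bar v$ by setting entries to zero, let $v$ have the largest support. Put $w=w^v$, and let $S$ be the support of $\bar v-v$. By maximality, no index of $S$ belongs to $J(v)$. Hence
$$|\partial_i\ell(w)|^2\le\|\nabla\ell(w)\|_2^2/R\qquad\forall\,i\in S. \tag{7}$$

Let $\phi_v$ be $F_v-\ell$ plus the indicator function of $\mathcal W$. This function is separable, and $-\nabla\ell(w)\in\partial\phi_v(w)$. We construct a vector $\xi$, supported on $S$, such that
$$\xi-\nabla\ell(w)\in\partial\phi_{\bar v}(w)\qquad\text{and}\qquad|\xi_i|\le|\partial_i\ell(w)|\ \text{ for all } i.$$

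- If $i\in S$ and $w_i=0$, take $\xi_i=\partial_i\ell(w)$. This is valid because zero minimizes $t\mapsto|t|-\bar v_it$.
- If $i\in S$ and $w_i\ne0$, then $\partial_i\ell(w)=-\gamma\operatorname{sign}(w_i)$. Take $\xi_i=-\gamma\bar v_i$.

With $D\triangleq\ell(w^*)-\ell(w)-\nabla\ell(w)^T(w^*-w)$, the subgradient inequality gives
$$F_{\bar v}(w)\le F_{\bar v}(w^*)+\|\xi\|_2\|w^*-w\|_2-D. \tag{8}$$
The standard inequalities for smooth strongly convex functions [17, section 2.1], together with $\ell\ge0$, give
$$\|w^*-w\|_2^2\le\frac{2D}{\mu},\qquad\|\nabla\ell(w)-\nabla\ell(w^*)\|_2^2\le2LD,\qquad\|\nabla\ell(w^*)\|_2^2\le2L\ell(w^*).$$
By (7), $\|\xi\|_2^2\le(4kL/R)(\ell(w^*)+D)$. Therefore
$$\|\xi\|_2\|w^*-w\|_2\le\sqrt{\beta(\ell(w^*)+D)D}\le\tfrac12\big[\beta(\ell(w^*)+D)+D\big]\le\varepsilon\ell(w^*)+D.$$
Substitution in (8) yields $Z(w)\le F_{\bar v}(w)\le(1+\varepsilon)Z(w^*)$. ∎

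Lemma 3.1 with $\eta=\varepsilon-\varepsilon_k$, inequality (6), and Proposition 3.2 prove Theorem 2.1(b).

## 4. The lower bound.

The proof of Theorem 2.1(a) is an indistinguishability argument in the tradition of [16]. We hide a spike on a norm ball, as in oracle lower bounds for the radii of convex bodies [4]. To obtain the exact exponent, we shape the spike according to $\varepsilon_{k-1}$ and index its possible positions by a Reed–Solomon code. Throughout this section, $\gamma=1$ and $\mathcal W=\mathbb R^m$.

### 4.1. The construction.

Since $\varepsilon<\varepsilon_{k-1}$, there is a vector $x\in\mathbb R^n_+$, for some $n\ge k$, with $\|x\|_1=1$ and $h(x)-h(x^{[k-1]})>\varepsilon P(x)$. Equivalently, $1-h(x^{[k-1]})>(1+\varepsilon)P(x)$. Fix $\eta\in(0,1)$ so small that $\rho\triangleq h(x^{[k-1]})+\eta$ satisfies
$$1-\rho-2\eta>(1+\varepsilon)(P(x)+\eta). \tag{9}$$
Choose $r\ge k$ with $\tau_{r+1}\le\eta$, and put $\Lambda\triangleq(r+1)/(4\eta)$. All these quantities depend only on $h$ and $\varepsilon$.

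Let $q\ge n$ be a prime with $nq\le m$. Label $nq$ of the coordinates by the pairs in $\{1,\ldots,n\}\times\mathbb F_q$, and let $e$ be the indicator vector of these coordinates.

For each of the $q^k$ polynomials $f$ over $\mathbb F_q$ of degree less than $k$, let $x^f\in\mathbb R^m$ have the entry $x_j$ at position $(j,f(j))$ for $j=1,\ldots,n$, and zeros elsewhere. Any $k$ distinct coordinates lie on the graph of at most one such polynomial.

Define
$$C_\circ\triangleq\{w\in\mathbb R^m\mid h(w)\le\rho\},\qquad C_f\triangleq\operatorname{conv}(C_\circ\cup\{x^f\}).$$
With $\bullet$ standing for either $\circ$ or a polynomial $f$, set
$$\ell_\bullet(w)\triangleq\Lambda\operatorname{dist}(w,C_\bullet)^2+\Lambda(e^Tw-1)^2+\eta\|w\|_2^2,\qquad Z_\bullet\triangleq\ell_\bullet+P.$$
The squared Euclidean distance to a closed convex set is convex. Its gradient is $2(w-\pi)$, where $\pi$ is the projection of $w$, and this gradient is $2$-Lipschitz. Hence all these losses belong to $\mathcal L(m,\kappa)$ provided that
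$$1+\Lambda(1+nq)/\eta\le\kappa. \tag{10}$$

**LEMMA 4.1.** *For every $w\in\mathbb R^m$ and every $f$, we have $Z_\circ(w)>(1+\varepsilon)\min Z_f$.*

*Proof.* Clearly $Z_f(x^f)\le P(x)+\eta$. Let $\pi$ be the projection of $w$ onto $C_\circ$, and put $d=w-\pi$. Each $\pi_i$ lies between $0$ and $w_i$, for otherwise clipping it to that interval would give a closer point of $C_\circ$. Thus $\|d\|_1\le\|w\|_1$.

By (4), a vector of $\mathcal B$ has at most $r$ entries exceeding $\eta$ in absolute value, and none exceeding $1$. Therefore
$$h(w)\le\rho+h(d)\le\rho+\sqrt r\,\|d\|_2+\eta\|w\|_1.$$
With $s=|e^Tw-1|$ we have $\|w\|_1\ge1-s$. Consequently,
$$Z_\circ(w)\ge1-\eta-\rho+(\Lambda s^2-s)+(\Lambda\|d\|_2^2-\sqrt r\,\|d\|_2)\ge1-\eta-\rho-\frac{r+1}{4\Lambda}.$$
The right side equals $1-\rho-2\eta$, so (9) completes the proof. ∎

Say that $w$ *exposes* $f$ if $(\ell_f(w),\nabla\ell_f(w))\ne(\ell_\circ(w),\nabla\ell_\circ(w))$.

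**LEMMA 4.2.** *Each point exposes at most $\binom rk$ polynomials.*

*Proof.* Let $\pi$ and $d$ be as above. If $d^T(x^f-\pi)\le0$, then $d^T(z-\pi)\le0$ for all $z\in C_f$. In that case $\pi$ is also the projection of $w$ onto $C_f$, so $w$ does not expose $f$.

Suppose that $w$ exposes $f$. Then $d\ne0$ and $d^Tx^f>d^T\pi=\rho h^*(d)$. Thus $v\triangleq d/h^*(d)\in\mathcal B$ satisfies $v^Tx^f>\rho$.

The set $I=\{i\mid|v_i|>\eta\}$ depends only on $w$ and has at most $r$ elements. If the graph of $f$ met $I$ in fewer than $k$ coordinates, we would have $v^Tx^f\le h(x^{[k-1]})+\eta=\rho$. Hence the graph contains a $k$-element subset of $I$, and this subset determines $f$. ∎

### 4.2. Proof of Theorem 2.1(a).

Consider a method that makes at most $Q$ calls. Fix its random choices and run it on $\ell_\circ$. The points returned by its calls, together with its output $\widehat w$, expose at most $(Q+1)\binom rk$ polynomials.

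Let $f$ be any other polynomial. The answer $w$ to a call $p$ is characterized by $-\nabla\ell(w)\in\partial p(w)$. By induction on the calls, the method therefore receives the same answers on $\ell_f$ as on $\ell_\circ$, and it returns the same point. Lemma 4.1 gives
$$Z_f(\widehat w)=Z_\circ(\widehat w)>(1+\varepsilon)\min Z_f.$$

For a uniformly random $f$, the success probability is thus at most $(Q+1)\binom rk q^{-k}$. It follows that $Q+1\ge\frac23q^k/\binom rk$. When $\min(m,\kappa)$ is large, Bertrand's postulate supplies a prime $q\ge n$ that satisfies $nq\le m$ and (10), and that is at least a constant multiple of $\min(m,\kappa)$. This proves the bound on $Q$. The bound on $N$ follows from $N(m,\varepsilon)\ge Q(m,\infty,\varepsilon)$. ∎

## 5. Exact sparsity functions.

The $K$-sparsity function of [1, 8] corresponds to $h(w)=\|w^{[K]}\|_1$. Here $\varepsilon_k=0$ for $k\ge K$, while the vector $\mathbf 1_K$ shows that $\varepsilon_k=\infty$ for $k<K$. Theorem 2.1 therefore gives the exponent $K$ for every $\varepsilon>0$. For $\ell_{1-2}$, the exponent depends on the accuracy.

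### 5.1. The $\ell_1-\ell_2$ function.

In the rest of section 5, $h=\|\cdot\|_2$ and $P=P_{\ell_{1-2}}$.

**THEOREM 5.1.** *For $k\ge1$,*
$$\varepsilon_k=\max_{n\in\{k+1,k+2,\ldots\}}\frac{\sqrt n-\sqrt k}{n-\sqrt n},$$
*and $k(\varepsilon)$ is given by* (2). *For every fixed $\varepsilon>0$,*
$$N(m,\varepsilon)=\Theta(m^{k(\varepsilon)})\qquad\text{and}\qquad Q(m,\kappa,\varepsilon)=\Theta(\min(m,\kappa)^{k(\varepsilon)}).$$
*Functions of the form* (1) *attain the first bound. As $\varepsilon\downarrow0$, we have $k(\varepsilon)=(1+\varepsilon)^4/(16\varepsilon^2)+O(1)$.*

Let $\psi(\varepsilon)$ denote the maximum in (2). For a nonnegative nonincreasing $x\in\mathbb R^k$, put
$$\sigma(x)\triangleq P(x)-x_kP(\mathbf 1_k),$$
which is nonnegative by the monotonicity of $P$. The first lemma below shows that truncation leaves a slack of $\varepsilon\sigma(x)$. The second shows that this slack pays for a finite net.

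**LEMMA 5.2.** *Suppose that $\psi(\varepsilon)\le\sqrt k$. If $w=(x,y)$ is nonnegative and nonincreasing, with $x\in\mathbb R^k$, then*
$$\|w\|_2-\|x\|_2\le\varepsilon\,[P(w)-\sigma(x)].$$

*Proof.* Put $t=x_k$ and $\Delta=\|w\|_2-\|x\|_2$. Since $\|x\|_2\ge t\sqrt k$, we have $\Delta\le\sqrt{kt^2+\|y\|_2^2}-t\sqrt k$. Since $P(w)=P(x)+\|y\|_1-\Delta$, it follows that
$$\varepsilon P(w)-\Delta\ge\varepsilon P(x)+\Big[\varepsilon\sum_iy_i-(1+\varepsilon)\Big(\sqrt{kt^2+\|y\|_2^2}-t\sqrt k\Big)\Big].$$
The bracket is concave in $y\in[0,t]^{m-k}$, so its minimum is attained at a vertex. At a vertex with $n-k$ entries equal to $t$, its value is
$$t\big[\sqrt k-(1+\varepsilon)\sqrt n+\varepsilon n\big]-\varepsilon t(k-\sqrt k)\ge-\varepsilon tP(\mathbf 1_k).\qquad∎$$

**LEMMA 5.3.** *For $k\ge1$ and $\varepsilon>0$, there is a finite set of nonnegative unit vectors in $\mathbb R^k$ such that every nonnegative nonincreasing $x\in\mathbb R^k$ satisfies $\|x\|_2-v^Tx\le\varepsilon\sigma(x)$ for some $v$ in the set.*

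*Proof.* The case $k=1$ is immediate, so let $k\ge2$. Let $\Sigma$ be the compact set of nonnegative nonincreasing unit vectors. By homogeneity and compactness, it suffices to show that each $v\in\Sigma$ satisfies
$$E(x)\triangleq1-v^Tx\le\varepsilon\sigma(x)\quad\text{for all }x\in\Sigma\text{ near }v.$$
If $\sigma(v)>0$, this follows from continuity.

To find the zeros of $\sigma$, write $v=v_k\mathbf 1_k+u$, so that $u\ge0$ and $u_k=0$. Then
$$\sigma(v)=P(u)+\big[\|v_k\mathbf 1_k\|_2+\|u\|_2-\|v\|_2\big].$$
Both terms are nonnegative. They vanish together only if $u=0$, or if $v_k=0$ and $u$ has one nonzero entry. Two cases remain.

- If $v=\mathbf 1_k/\sqrt k$, put $z=x-x_k\mathbf 1_k$. Then $\sigma(x)+E(x)=(1-1/\sqrt k)\|z\|_1$.
- If $v=e_1$, put $z=x-x_1e_1$. Since $x_k\le\|z\|_1/(k-1)$,
$$\sigma(x)+E(x)=\|z\|_1-x_k(k-\sqrt k)\ge\|z\|_1/(\sqrt k+1).$$

In both cases $z\to0$ as $x\to v$, and
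$$E(x)\le1-(v^Tx)^2=\operatorname{dist}(x,\mathbb Rv)^2\le\|z\|_1^2.$$
Hence $(1+\varepsilon)E(x)\le\varepsilon(\sigma(x)+E(x))$ near $v$, as required. ∎

*Proof of Theorem 5.1.* The vector $e_1$ shows that $\varepsilon_0=\infty$. For $k\ge1$, testing the definition of $\varepsilon_k$ on the vectors $\mathbf 1_n$ shows that $\varepsilon_k\le\varepsilon$ implies $\psi(\varepsilon)\le\sqrt k$. Lemma 5.2 gives the converse. This proves the formulas for $\varepsilon_k$ and $k(\varepsilon)$.

Let $k=k(\varepsilon)$, and let $T$ consist of zero and the entries of the vectors in Lemma 5.3. Adding the inequalities of the two lemmas gives $P_{V(k,T)}\le(1+\varepsilon)P$, including when $\varepsilon=\varepsilon_k$. The upper bounds follow from (6) and Proposition 3.2. The lower bounds are Theorem 2.1(a).

Finally, completing the square gives
$$\psi(\varepsilon)=\frac{(1+\varepsilon)^2}{4\varepsilon}-\varepsilon\min_{n\ge1}\Big(\sqrt n-\frac{1+\varepsilon}{2\varepsilon}\Big)^2.$$
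The minimum is at most $1$, which yields the asymptotic formula. ∎

### 5.2. Least-squares losses.

We now pass from calls to running time. For rational data of total bit length $s$, consider the two problems shown to be NP-hard in [18]:
$$\underset{w\in\mathbb R^m}{\text{minimize}}\ \|Aw-b\|_2^2+\gamma P(w)\qquad\text{and}\qquad\underset{w\,:\,Aw=b}{\text{minimize}}\ P(w). \tag{11}$$

We use the Gap Exponential Time Hypothesis (Gap-ETH) [6, 14] in the following form. There are $\theta,\delta>0$ such that no algorithm running in time $O(2^{\delta M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\theta M$ clauses.

**THEOREM 5.4.** *The following statements hold for each problem in* (11).

(a) *For $0<\varepsilon\le1/2$, a feasible point within a factor $1+\varepsilon$ of the optimum can be computed in time $(m/\varepsilon)^{O(1/\varepsilon^2)}s^{O(1)}$. Rational linear constraints may be added.*

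(b) *Unless $\mathrm P=\mathrm{NP}$, such a point cannot be computed in time polynomial in $s$ and $1/\varepsilon$.*

(c) *Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, such a point cannot be computed in time $O(s^{c/\varepsilon^2})$.*

*Proof.* For (a), let $\eta=\varepsilon/2$ and $k=\lceil4/\varepsilon^2\rceil$. Then $\psi(\eta)\le\sqrt k$, so $\varepsilon_k\le\eta$. Put $G=\lceil8/\eta^3\rceil$. We claim that $T=\{0,1/G,\ldots,1\}$ provides the cover in Lemma 3.1.

Let $u\in\mathcal B_k^+$. If some $u_j\ge1-\eta^2/8$, then all other entries are at most $\eta/2$, and $u\in U(e_j)$. Otherwise, round $u$ down to a vector $v$ with entries in $T$. Then $u_i-v_i\le\eta^3/8\le\eta(1-u_i)$ for all $i$, so $u\in U(v)$. This proves the claim.

Each $w^v$ solves a rational convex quadratic program that is bounded below, and such a program can be solved exactly in polynomial time [11]. Statement (a) follows from (6).

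For (b) and (c), take a 3-CNF formula with $M$ clauses, a rational $\theta\in(0,1]$, and a perfect square $n$ with $4\le n\le M$. Put $\bar\varepsilon=\theta/(36\sqrt n)$. Split the clauses into $n$ groups, each of size at most $2M/n$.

Introduce a variable $w_{j,a}$ for each group $j$ and each assignment $a$ of values $\pm1$ to its Boolean variables that satisfies all its clauses. Let $Aw=b$ consist of the equations
$$\sum_aw_{j,a}=1,\qquad\sum_aa(X)w_{j,a}-\sum_aa(X)w_{j',a}=0.$$
There is one equation of the first kind for each group. There is one of the second kind whenever a Boolean variable $X$ occurs in both groups $j$ and $j'$. The construction takes time $2^{6M/n}M^{O(1)}$.

If the formula is satisfiable, the system has a binary solution with $n$ ones, for which $P(w)=n-\sqrt n$. Suppose instead that every assignment violates at least $\theta M$ clauses. We claim that
$$\|Aw-b\|_\infty\le\bar\varepsilon\quad\Longrightarrow\quad P(w)>(1+\bar\varepsilon)(n-\sqrt n). \tag{12}$$

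Let $w_j$ be the block of group $j$, so that $\|w_j\|_1\ge1-\bar\varepsilon$. Say that the group *selects* $a$ if $w_{j,a}>\frac23\|w_j\|_1$. In that case, for each variable $X$ of the group, the sum $\sum_{a'}a'(X)w_{j,a'}$ has sign $a(X)$ and absolute value greater than $(1-\bar\varepsilon)/3>\bar\varepsilon$. The selected assignments therefore agree on shared variables, and they extend to one global assignment. Every clause that this assignment violates lies in a group that selects nothing. Hence there are at least $\theta n/2$ such groups.

In such a group every entry has absolute value at most $\frac23\|w_j\|_1$. For negative entries this holds because the block has a positive sum. Thus $\|w_j\|_2^2\le\frac23\|w_j\|_1^2$.

Now scale every block down to $\ell_1$-norm $1-\bar\varepsilon$, which cannot increase $P$. We obtain
$$P(w)\ge(1-\bar\varepsilon)\Big(n-\sqrt{n(1-\theta/6)}\Big)\ge(1-\bar\varepsilon)\big(n-\sqrt n+3\bar\varepsilon n\big).$$
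Since $(1-\bar\varepsilon)(1+3\bar\varepsilon)>1+\bar\varepsilon$, this proves (12).

For the least-squares problem, take $\gamma=\bar\varepsilon^2/(2n)$. A point with $\|Aw-b\|_\infty>\bar\varepsilon$ then has loss greater than $2n\gamma$. Together with (12), this shows that every point has objective value greater than $(1+\bar\varepsilon)\gamma(n-\sqrt n)$. For the constrained problem, infeasibility is detected by Gaussian elimination. Thus a $(1+\bar\varepsilon)$-approximation for either problem distinguishes the two kinds of formulas.

To prove (b), take $\theta=1/M$ and let $n$ be the largest square not exceeding $M$. Both $s$ and $1/\bar\varepsilon$ are then polynomial in $M$, and the distinction decides satisfiability.

To prove (c), take a rational $\theta$ for which Gap-ETH holds, and let $\sqrt n=\lfloor\theta/(36\varepsilon)\rfloor$. For small $\varepsilon$, we have $\bar\varepsilon\ge\varepsilon$ and $n\varepsilon^2\ge(\theta/72)^2$. For large $M$, we have $s\le2^{7M/n}$. An algorithm as in (c) would therefore decide the gap problem in time $2^{O(c/\theta^2+1/n)M}$. This contradicts Gap-ETH when $c$ and $\varepsilon$ are sufficiently small. ∎

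*Remark.* A similar enumeration finds sharp minimizers exactly. Suppose that, for some $\alpha>0$,
$$Z(w)\ge Z(w^*)+\alpha\gamma\|w-w^*\|_1\qquad\forall\,w\in\mathcal W.$$
Choose $u\in\mathcal B$ with $u^Tw^*=\|w^*\|_2$ and an integer $G>1/\alpha$. Round $u$ toward zero to a vector $v\in G^{-1}\mathbb Z^m$. Since $F_u\ge Z$ with equality at $w^*$,
$$F_v(w)-F_v(w^*)\ge\gamma(\alpha-1/G)\|w-w^*\|_1\qquad\forall\,w\in\mathcal W.$$
Thus $w^v=w^*$. The integer vector $Gv$ satisfies $\|Gv\|_1\le\|Gv\|_2^2\le G^2$, so at most $(2m+1)^{G^2}$ convex programs need to be tried.

## 6. Surrogate sparsity functions.

Let $P(w)=\sum_{i=1}^m\varphi(|w_i|)$, where $\varphi$ is nondecreasing, $\varphi(0)=0$, $\varphi(t)>0$ for $t>0$, and
$$\lim_{t\to\infty}\varphi(t/r)/\varphi(t)=1\quad\text{for every }r\ge1.$$
These conditions hold for all five families in [1, section 6], with parameters common to all coordinates. Indeed, SCAD, MCP, capped $\ell_1$, and transformed $\ell_1$ are bounded, and the logarithmic function is slowly varying. Define $N(m,\varepsilon)$ as before. The next proof uses an averaging argument akin to the midpoint lemma of [13].

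**PROPOSITION 6.1.** *For every $\varepsilon>0$, every integer $r>4(1+\varepsilon)$, and every $m\ge4^r$,*
$$N(m,\varepsilon)\ge2^{\lfloor m/4^r\rfloor}/r.$$

*Proof.* Put $q=4^r$ and $n=\lfloor m/q\rfloor$. A word of length $n$ over $q$ letters agrees in more than $n/r$ positions with at most $2^nq^{n-n/r}=2^{-n}q^n$ words. Greedy selection therefore produces $2^n$ words whose pairwise agreements are at most $n/r$. Their graphs give $2^n$ subsets $S\subseteq\{1,\ldots,m\}$ of size $n$, with pairwise intersections of size at most $n/r$. Let $\chi_S$ denote the indicator vector of $S$.

Choose $t>0$ with $\varphi(t/r)\ge\varphi(t)/2$. For each $S$, some piece satisfies $p_j(t\chi_S)\le(1+\varepsilon)n\varphi(t)$. Suppose that one piece does so for $r$ of the sets. By convexity, the average $\bar w$ of the corresponding vectors satisfies
$$P(\bar w)\le p_j(\bar w)\le(1+\varepsilon)n\varphi(t).$$
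However, $\bar w$ has at least $rn-\binom r2n/r\ge rn/2$ entries of size at least $t/r$. Thus $P(\bar w)\ge rn\varphi(t)/4$, which contradicts the choice of $r$. Each piece therefore serves fewer than $r$ of the $2^n$ sets. ∎

## 7. Concluding remarks and future work.

The global minimum of the $\ell_{1-2}$ learning problem can be approximated to any fixed relative accuracy by polynomially many convex programs. The piecewise linear functions (1) attain the best possible degree. A descent method for computing stationary solutions can be started from the resulting point without losing the guarantee. Conversely, no restart rule for the dc algorithm that relies on calls can attain a smaller degree in the worst case.

These results determine exponents, and we have made no attempt to obtain practical constants. The exact lower bound $k(\varepsilon)$ concerns losses accessed through calls. For least squares with an explicitly given matrix, we have proved only that the order $\varepsilon^{-2}$ is optimal, and only under Gap-ETH. Whether the constant $1/16$ remains optimal there is open.
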